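# Decoupled Parallel Backpropagation with Bounded Gradients: A Logarithmic Threshold for Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled parallel backpropagation (DDG) trains $K$ modules with delayed gradients. Its analysis assumes an $L$-smooth objective and a uniform bound $M$ on the squared norm of every stochastic gradient. With initial gap $\Delta$, it reaches an $\epsilon$-critical point in $O((K+M/\epsilon^2)L\Delta/\epsilon^2)$ iterations. However, the standard hard functions violate the gradient bound when $M\ll L\Delta$, so they do not tell us whether this rate can be improved. We answer this question for dimension-independent guarantees, over all randomized methods that receive the losses and delayed gradients available to DDG. Provided $M/\epsilon^2$ and $L\Delta/\epsilon^2$ exceed an absolute constant, the rate is optimal up to constant factors if and only if $M/\epsilon^2=\Omega(\log(L\Delta/\epsilon^2))$. For the lower bound, we construct a hard function whose gradient bound grows as the square root of the logarithm of its length. Below the threshold, a recursive extrapolation method improves on the rate by an unbounded factor. Both results include ordinary stochastic optimization as the case $K=1$.

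## 1 Introduction

In backpropagation, a module cannot compute its gradient until the modules above it have finished. Huo et al. (2018) remove this wait by letting module $k$ use a gradient that is $K-k$ iterations old. Their guarantee for non-convex problems rests on smoothness and a uniform bound on the stochastic gradients. In terms of

$$G=\frac{\sqrt M}{\epsilon},\qquad D=\frac{L\Delta}{\epsilon^2},$$

their Theorem 1 gives an $\epsilon$-critical point after $O(K^4G^2D)$ iterations. We ask how far this can be improved, by any method, under the same two assumptions.

Later work showed that delay and noise can contribute additively (Arjevani et al., 2020; Stich & Karimireddy, 2020). The latter argument applies to DDG and gives $O((K+G^2)D)$. Related pipeline methods are analyzed by Ilin & Richtárik (2026), who also bound the gradients, and by Maranjyan et al. (2026).

The closest lower bounds are $\Omega(D)$ for exact gradients (Carmon et al., 2020) and $\Omega(G^2D)$ when $M$ bounds only the variance (Arjevani et al., 2023). Both use a chain of $N$ directions that must be discovered in order. However, the gradient of that chain can have norm of order $\epsilon\sqrt N$. A uniform gradient bound therefore limits its length to $O(G^2)$, which falls short of $D$ whenever $M\ll L\Delta$. The recent tight bounds of Kornowski (2026) and Li & Pan (2026) do concern Lipschitz functions, but for non-smooth objectives and other notions of stationarity.

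In this paper, we show that the relevant quantity is $\Lambda=(\log D)/G^2$. Let $T^*$ be the optimal number of iterations in the model of Section 2. For $G$ and $D$ above an absolute constant,

$$c\,e^{-C\Lambda}\;\le\;\frac{T^*}{(K+G^2)D}\;\le\;C\,e^{-c\sqrt\Lambda}.\tag{1}$$

Our contributions are the following:

- In Sections 3 and 4, we give a method that attains the upper bound in (1). It shows that a uniform gradient bound can be exploited in a way that a variance bound cannot.
- In Section 5, we construct a chain of length $N$ with gradient norm $O(\epsilon\sqrt{\log N})$. This weakens the requirement $G^2\gtrsim D$ to $G^2\gtrsim\log D$.
- We then nest these chains and add bounded noise. This proves the lower bound in (1) for all randomized methods, on both sides of the threshold.

The method uses a classical idea from metric geometry: by the parallelogram law, a Lipschitz curve in Hilbert space is nearly straight at most scales (Jones, 1990; Bates et al., 1999). The chain is modeled on the $K$-functional of approximation theory. We smooth it with a Moreau envelope, as Guzmán & Nemirovski (2015) do in convex lower bounds.

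## 2 Backgrounds

The weights $w$ consist of $K$ blocks. Each sample $\xi$ defines a continuously differentiable loss $f_\xi$, and $f=\mathbb E f_\xi$ satisfies $f(0)-\inf f\le\Delta$. We keep the assumptions of Huo et al.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f_\xi(w)\|^2\le M$ for all $\xi$ and $w$.

In iteration $t=0,1,\dots$, a method chooses any point $w^t$, using its past observations and its own randomness. A fresh sample $\xi_t$ is drawn. The method observes

- the loss $f_{\xi_t}(w^t)$ at the end of iteration $t$;
- block $k$ of $g^t=\nabla f_{\xi_t}(w^t)$ at the end of iteration $t+K-k$.

It observes nothing else about the sample or the network. After $T$ iterations it outputs a point $w^T$. We define $T^*$ as the least $T$ such that, for all block dimensions, some method achieves $\mathbb P(\|\nabla f(w^T)\|\le\epsilon)\ge2/3$ on every instance.

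By rescaling, we take $L=\epsilon=1$, so that $M=G^2$ and $\Delta=D$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Norms are Euclidean, and $x^+=\max(x,0)$ coordinatewise.

DDG starts at $0$ and updates $w_k^{t+1}=w_k^t-\gamma g_k^{t-K+k}$, where $g^t=0$ for $t<0$. The following baseline adapts the argument of Stich & Karimireddy (2020).

**Proposition 1.** Suppose Assumptions 1 and 2 hold and $G,D\ge1$. Run DDG with $\gamma=1/(12(K+G^2))$ for $T\ge216(K+G^2)D$ iterations. A uniformly chosen iterate has gradient norm at most $1$ with probability at least $2/3$.

All proofs are in the supplementary sections.

## 3 Recursive Extrapolation with Delayed Gradients

### 3.1 Scoring a Displacement

After descending from $x$ to $y$, we try the point $2y-x$. If it is good, we have skipped half of the work. Otherwise we descend again from $y$. Since $f$ is $G$-Lipschitz, a good endpoint must then lie far from $2y-x$, so the path has turned. A turn increases the decrease per unit of net displacement, and that ratio cannot exceed $G$. Hence extrapolation cannot keep failing.

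To make this precise, suppose $D$ is large and set

$$\ell=\lfloor\tfrac14\log_2D\rfloor,\qquad r_j=2^j\lceil129D/2^\ell\rceil,\qquad \eta=\frac1{128\ell},\qquad \theta_j=\frac1{64}-j\eta .$$

The *score* at level $j$ is

$$S_j(x,y)=\frac{f(x)-f(y)}{r_j}-\frac{\|y-x\|^2}{2r_j^2}.$$

We estimate it by averaging $s=\lceil\sqrt D\rceil$ independent draws in the standard identity

$$f(y)-f(x)=\mathbb E\,\langle\nabla f_\xi(x+U(y-x)),\,y-x\rangle,\qquad U\sim\mathrm{Unif}[0,1].$$

### 3.2 The Method

A batch of $b$ gradient queries takes fewer than $b+K$ iterations, including the wait for the delayed blocks. The method calls $\mathrm{Descend}_\ell(0)$.

> **Algorithm 1: Recursive extrapolation**
>
> $\mathrm{Descend}_0(x)$:
> 1. Set $x_0=x$. For $0\le i<r_0$, let $x_{i+1}=x_i-\hat g_i/2$, where $\hat g_i$ averages $\lceil32G^2\rceil$ stochastic gradients at $x_i$.
> 2. Draw $2\ell$ of the points $x_0,\dots,x_{r_0-1}$ independently and uniformly. Average $s$ new stochastic gradients at each. If an average has norm at most $3/4$, halt the whole method and output that point.
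> 3. Return $x_{r_0}$.
>
> $\mathrm{Descend}_{j+1}(x)$:
> 1. Let $y=\mathrm{Descend}_j(x)$, and estimate $S_{j+1}(x,2y-x)$.
> 2. If the estimate is at least $\theta_{j+1}+\eta/4$, return $2y-x$.
> 3. Otherwise return $\mathrm{Descend}_j(y)$.

## 4 Convergence Analysis

We call a run *accurate* if the following hold throughout:

- **(a)** Each level-zero call has $\sum_i\|\hat g_i-\nabla f(x_i)\|^2\le r_0/16$.
- **(b)** If at least half of $x_0,\dots,x_{r_0-1}$ have gradient norm at most $1/2$, then one such point is drawn.
- **(c)** Each average of $s$ gradients has error at most $1/4$.
- **(d)** Each score estimate has error at most $\eta/4$.

**Lemma 1.** Suppose Assumptions 1 and 2 hold, $G\ge1$ and $\ell\ge1$. Let $\beta=1-1/(288G\sqrt\ell)$. In an accurate run, if $\mathrm{Descend}_j(x)$ returns $y$, then $S_j(x,y)\ge\theta_j$ and the call has used at most $\frac32(2\beta)^j$ level-zero calls.

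Without extrapolation the count would be $2^j$. The saving at each level is small, but it compounds.

**Theorem 1.** Under Assumptions 1 and 2, for all $K,G,D\ge1$,

$$T^*\le C\,(K+G^2)\,D\,\exp\!\big(-c\sqrt{\log D}\,/G\big).$$

DDG itself has no such saving. Take a noiseless function of one variable with slope $-2$ up to $D/2-1$, after which the slope rises to $0$ at unit rate. With stepsizes at most $1$, as Huo et al. require, DDG needs at least $D/4$ iterations. For fixed $K$ and $G\ge2$, Algorithm 1 is therefore faster in the worst case by an unbounded factor as $D\to\infty$. The constant $c$ is small, and we make no claim of a practical speedup.

## 5 Lower Bound

### 5.1 A Chain with a Logarithmic Gradient Bound

It is convenient to construct a function that measures progress and is to be maximized. Fix an integer $n\ge16$ and a number $B\ge1$. Let $A=\sqrt{\log_2(64n)}$, so that $A^2\le n$. For $x,y\in\mathbb R^n$, define

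$$h(\rho)=\int_0^\rho\min(t,A)\,dt,\qquad \rho_i(x)=\Big(\sum_{j\ge i}(x_j^+)^2\Big)^{1/2},$$

$$p_i(x,y)=B(i-1)+y_i+h(\rho_i(x))\quad(1\le i\le n),\qquad p_{n+1}=4nB.$$

Fix a smooth nondecreasing $\phi:\mathbb R\to[0,1/4]$ with $\phi'>0$ on $[-40,1]$ and $\phi'=0$ outside $(-41,2)$. Apply it coordinatewise, and put

$$E(v)=\max_{\hat v\in\mathbb R^{2n}}\Big\{\min_ip_i(\hat v)-2\|\hat v-v\|^2\Big\},\qquad Q_B(x)=E(x,\phi(x)).$$

**Lemma 2.** The function $Q=Q_B$ has the following properties.

1. $0\le Q\le4nB$, $\|\nabla Q\|\le CA$, and $\nabla Q$ is $C$-Lipschitz. Also $0\le\partial_iQ\le C(1+x_i^+)$, and $\partial_iQ=0$ when $x_i\le-41$.
2. If $Q(x)\le3nB$ and $\min_ix_i\ge-40$, then $\|\nabla Q(x)\|\ge c$.
3. If $x_i<3/4$ and $x_j\le0$ for all $j>i$, then $Q(x)\le B(i-1)+1$ and $\partial_jQ(x)=0$ for all $j>i$.
4. If $x_i\le0$ and $\partial_iQ(x)>0$, then $Q(x)\ge B(i-1)-n$.

Taking a minimum over the links keeps the gradient bounded. The danger is that many pieces tie and their gradients average to a small vector. However, nested tails of comparable norm are strongly correlated, and only $O(\log n)$ scales can tie.

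### 5.2 Nesting the Chains

To obtain longer chains with the same gradient bound, we place a copy of an existing chain before each link of a new one.

**Lemma 3.** There is an absolute constant $C_*\ge64$ with the following property. For all integers $n\ge16$ and $J\ge1$, there are $N\ge n^J$ and $P:\mathbb R^N\to[0,(C_*n)^J]$ such that:

1. $\|\nabla P\|\le CA$, and $\nabla P$ is $C$-Lipschitz. Also $0\le\partial_iP\le C(1+x_i^+)$, and $\partial_iP=0$ when $x_i\le-41$.
2. If $x_N\le0$ and $\min_ix_i\ge-40$, then $\|\nabla P(x)\|\ge c$.
3. If $x_i<3/4$ and $x_j\le0$ for all $j>i$, then $\partial_jP(x)=0$ for all $j>i$.

These constants do not depend on $J$. Each level of nesting costs only a constant factor in the gap per link.

### 5.3 Hiding the Links with Bounded Noise

Let $u_1,\dots,u_N\in\mathbb R^d$ and $\sigma(t)=\int_0^t\min(1,a^+)\,da$. For $z=(z_1,\dots,z_N)\in(\mathbb R^d)^N$, set

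$$R_i=\sqrt{1+\|z_i\|^2},\qquad x_i=\langle u_i,z_i\rangle-\frac{R_i}2,\qquad \psi_i=\frac{R_i}4-\sigma\Big(\langle u_i,z_i\rangle-\frac{R_i}4\Big)-4,$$

$$f(z)=\sigma(\|\psi^+\|)-P(x).$$

We say that link $i$ is *aligned* at $z$ if $\langle u_i,z_i\rangle>R_i/4$.

Fix a smooth nondecreasing $\kappa$ that is $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Define $\rho_i$ on $\mathbb R^N$ as above, and let

$$H_i=\kappa(5x_{i-1})\big(1-\kappa(5\rho_i(x))\big),\qquad \chi_i=1-\kappa(R_i/100),$$

where the first factor of $H_1$ is taken to be $1$. The sample losses are

$$f_\zeta(z)=f(z)+\sum_{i=1}^NH_i\chi_i\langle\zeta,z_i\rangle,\qquad\zeta\in\mathbb R^d.$$

**Lemma 4.** There are positive absolute constants $L_0,c_1,C_1,C_2$ such that the following hold.

1. Suppose $\|u_i\|\in[5/6,3/2]$ for all $i$, $\nu\ge A$ and $\|\zeta\|\le2\nu$. Then $\nabla f$ is $L_0$-Lipschitz, $\|\nabla f_\zeta\|\le C_2\nu$, and $f(0)-\inf f\le(C_*n)^J$. Moreover, $\|\nabla f(z)\|\ge c_1$ unless link $N$ is aligned.
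2. For arbitrary $u_1,\dots,u_N$, suppose no link $j\ge i$ is aligned at $z$. Write $\mathcal I=(z,u_1,\dots,u_{i-1},\langle u_i,z_i\rangle)$. Then $\alpha=\partial_iP(x)\in[0,C_1]$ is a function of $\mathcal I$, and it vanishes unless $i=1$ or link $i-1$ is aligned. The loss $f_\zeta(z)$ is a function of $(\mathcal I,\zeta)$. The loss and its gradient together are a function of $(\mathcal I,\zeta-\alpha u_i)$.

Thus each new direction requires waiting for a delayed gradient, and it also requires averaging order $\nu^2$ noisy gradients.

**Theorem 2.** There is an absolute constant $C_0$ such that, under Assumptions 1 and 2, for all $K\ge1$ and $G,D\ge C_0$,

$$T^*\ge c\,(K+G^2)\,D^{\,1-C/G^2}.$$

Theorems 1 and 2 together give (1), and hence the threshold.

**Corollary 1.** Along any sequence of parameters with $G,D\ge C_0$, we have $T^*=\Theta((K+G^2)D)$ if and only if $(\log D)/G^2$ stays bounded.

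**Corollary 2.** For any fixed $L,\Delta,M>0$, all sufficiently small $\epsilon$, and all $K$,

$$T^*=\Theta\Big(\frac{KL\Delta}{\epsilon^2}+\frac{ML\Delta}{\epsilon^4}\Big).$$

The constants are absolute, however small $M/(L\Delta)$ is, and DDG attains this rate.

## 6 Conclusion

We determined when the rate $(K+G^2)D$ of decoupled parallel backpropagation can be improved under its original assumptions and feedback. It is optimal when $G^2\gtrsim\log D$, and recursive extrapolation beats it when $G^2=o(\log D)$. The exact saving below the threshold remains open: up to constants, it lies between $e^{c\sqrt\Lambda}$ and $e^{C\Lambda}$. Our lower bound uses large dimension, and it does not cover methods that inspect activations or reuse samples.

# Supplementary Materials

## A Proof of Proposition 1

Let $v^t=-\gamma\sum_{i<t}g^i$. Let $a_t=\mathbb E\|\nabla f(w^t)\|^2$, with $a_t=0$ for $t<0$. If $\Pi_i$ projects onto the first $K-i$ blocks, then

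$$w^t-v^t=\gamma\sum_{i=1}^{K-1}\Pi_ig^{t-i}.$$

Split each gradient into its conditional mean and a martingale difference. This gives

$$\mathbb E\|w^t-v^t\|^2\le2\gamma^2K\Big(G^2+\sum_{i=1}^{K-1}a_{t-i}\Big).$$

Both $w^t$ and $v^t$ are determined before $\xi_t$ is drawn. Smoothness therefore gives

$$\mathbb E[f(v^{t+1})-f(v^t)]\le-\frac\gamma2a_t+\frac\gamma2\mathbb E\|w^t-v^t\|^2+\frac{\gamma^2G^2}2.$$

Summing and using $\gamma K\le1/4$, we obtain

$$\frac1T\sum_{t<T}a_t\le\frac{3D}{\gamma T}+2\gamma G^2\le\frac13.$$

Markov's inequality finishes the proof. ∎

## B Proof of Lemma 1

Every gradient step has length at most $G/2$. By induction, in every run,

$$\|\mathrm{Descend}_j(x)-x\|\le Gr_j/2.\tag{2}$$

Let $m_0=G\sqrt{18\eta}$ and

$$\Psi(m)=\frac32-\frac{m_0}{2(m+m_0)}\qquad(m\ge0).$$

This function is increasing and concave, with values in $[1,3/2)$. Define the *margin* of a returning call as $m=S_j(x,y)-\theta_j$. We prove by induction that $m\ge0$ and that the call uses at most $(2\beta)^j\Psi(m)$ level-zero calls.

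**Level zero.** Smoothness gives

$$f(x_{i+1})+\tfrac12\|x_{i+1}-x_i\|^2\le f(x_i)-\tfrac14\|\nabla f(x_i)\|^2+\tfrac14\|\hat g_i-\nabla f(x_i)\|^2.$$

Since the call did not halt, (b) and (c) imply $\sum_i\|\nabla f(x_i)\|^2\ge r_0/8$. Sum the displayed inequality, and use (a) and $\|y-x\|^2\le r_0\sum_i\|x_{i+1}-x_i\|^2$. We get $S_0(x,y)\ge1/64=\theta_0$.

**Accepted extrapolation.** The margin is nonnegative by (d). The count is at most $\frac32(2\beta)^j\le(2\beta)^{j+1}$, as required.

**Rejected extrapolation.** Let the two calls go from $x$ to $y$ and from $y$ to $z$. Let $\bar m\ge0$ be the mean of their margins, and put $a=\|z-2y+x\|/r_j$. By the parallelogram law, the new margin is

$$m=\bar m+\eta+a^2/8\;\ge\;\eta.$$

By (2), both $z$ and $2y-x$ lie within $Gr_j$ of $x$. On that ball, $S_{j+1}(x,\cdot)$ is $3G/(4r_j)$-Lipschitz. Rejection and (d) give $S_{j+1}(x,2y-x)\le\theta_{j+1}+\eta/2$. Hence

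$$m/2\le m-\eta/2\le3Ga/4.$$

It follows that

$$m-\bar m\ge\eta+\frac{m^2}{18G^2}\ge\frac{\eta(m+m_0)^2}{2m_0^2}.$$

By concavity,

$$\Psi(m)-\Psi(\bar m)\ge\Psi'(m)(m-\bar m)\ge\frac{\eta}{4m_0}=\frac1{192G\sqrt\ell}.$$

Since $\Psi(m)\le3/2$, we have $\Psi(\bar m)\le\beta\Psi(m)$. Using concavity once more, the two calls together use at most $2(2\beta)^j\Psi(\bar m)\le(2\beta)^{j+1}\Psi(m)$ level-zero calls. ∎

## C Proof of Theorem 1

If $G^2>\log D$, or if $D$ is below an absolute constant, Proposition 1 suffices. Otherwise we run Algorithm 1.

Every run has at most $2^\ell\le D^{1/4}$ level-zero calls and at most $2^\ell$ score estimates. Conditionally on the past, the individual failure probabilities are as follows.

- For (a), each squared error is at most $4G^2$ and has conditional mean at most $1/32$. Chebyshev's inequality for the associated martingale gives $O(G^4/r_0)$.
- For (b), the probability is at most $2^{-2\ell}$.
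- For (c), Chebyshev's inequality gives $16G^2/s$.
- For (d), each sampled inner product divided by $r_{j+1}$ has magnitude at most $G^2/2$, by (2). The probability is at most $4G^4/(s\eta^2)$.

The total is $O(D^{-1/4}\log^4D)$, which is below $1/3$ for large $D$.

In an accurate run, the top call cannot return: it would decrease $f$ by at least $\theta_\ell r_\ell=r_\ell/128>D$. The method therefore halts, and its output has gradient norm at most $1$ by (c).

At that moment, each unfinished call has at most one completed child. By Lemma 1, the number of level-zero calls started is at most

$$1+\frac32\sum_{j<\ell}(2\beta)^j\le4(2\beta)^\ell.$$

Their gradient steps cost $O((K+G^2)D\beta^\ell)$ iterations, and $\beta^\ell\le\exp(-\sqrt\ell/(288G))$. All the tests together cost $O(KD^{3/4}\log D)$, which is absorbed in the stated bound. We stop the method when this budget is exhausted. ∎

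## D Proof of Lemma 2

The gradient of $h(\rho_i(x))$ is the projection of $(x_j^+\mathbf 1_{j\ge i})_j$ onto the ball of radius $A$. Thus every $p_i$ has a $1$-Lipschitz gradient, and $\min_ip_i-\frac12\|\cdot\|^2$ is concave.

We use the standard properties of the Moreau envelope (Rockafellar & Wets, 1998). The maximizer $\hat v=(\hat x,\hat y)$ is unique and $4/3$-Lipschitz in $v$. The function $E$ is differentiable, with

$$\nabla E(v)=4(\hat v-v)=\sum_{i=1}^{n+1}\lambda_i\nabla p_i(\hat v).$$

Here $\lambda$ is a probability vector supported on the *active* indices, meaning those that attain $\hat p=\min_ip_i(\hat v)$. In particular, $\nabla E$ is $10$-Lipschitz.

Take $v=(x,\phi(x))$, and write

$$\hat\rho_i=\rho_i(\hat x),\qquad t_i=\frac{(\hat x_j^+\mathbf 1_{j\ge i})_j}{\max(1,\hat\rho_i/A)},\qquad b=\sum_{i\le n}\lambda_it_i.$$

Then $\|b\|\le A$ and $0\le b_j\le\hat x_j^+$. Also $\hat x=x+b/4$ and $\hat y_i=\phi(x_i)+\lambda_i/4$. Consequently,

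$$x_j^+\le\hat x_j^+\le\tfrac43x_j^+,\qquad 0\le\hat y_i\le\tfrac12,\qquad Q\le\hat p\le Q+\tfrac14A^2,\qquad \partial_jQ=b_j+\lambda_j\phi'(x_j).\tag{3}$$

**Part 1.** The range follows from $0\le\min_ip_i(v)\le E(v)\le4nB$. The other claims follow from (3), the Lipschitz bound on $\nabla E$, and the boundedness of $\lambda_j$, $\phi'$ and $\phi''$.

**Part 2.** By (3), index $n+1$ is inactive. Let $i_*$ be the largest active index. Every other active $i$ satisfies

$$B/2\le B-\tfrac12\le h(\hat\rho_i)\le4nB.\tag{4}$$

In particular, only $i_*$ can have $\hat\rho_i<1$. If it does and $\lambda_{i_*}\ge1/2$, then $x_{i_*}\in[-40,1)$, and (3) gives $\partial_{i_*}Q\ge c$.

Otherwise, the indices with $\hat\rho_i\ge1$ carry weight at least $1/2$. Group them according to whether $\hat\rho_i$ lies in $[1,A)$ or in $[2^kA,2^{k+1}A)$ for $k\ge0$. Let $a_*$ and $a_k$ be the total weights of these groups.

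Since $h(\rho)/\rho$ is nondecreasing, the numbers $\hat\rho_i$ in (4) differ by a factor of at most $8n$. Counting $i_*$ as well, at most $\log_2(8n)+3=A^2$ dyadic groups are occupied.

The tails are nested, so

$$\langle t_i,t_j\rangle=\frac{\min(\hat\rho_i,\hat\rho_j)^2}{\max(1,\hat\rho_i/A)\max(1,\hat\rho_j/A)}\ge0.$$

This is at least $1$ within the first group and at least $A^2/2$ within each dyadic group. Two applications of Cauchy–Schwarz give

$$\|\nabla Q\|^2\ge\|b\|^2\ge a_*^2+\frac{A^2}2\sum_ka_k^2\ge a_*^2+\frac12\Big(\sum_ka_k\Big)^2\ge\frac1{12}.$$

**Part 3.** By (3), $\hat\rho_i<1$. Hence $Q\le p_i(\hat v)<B(i-1)+1\le p_j(\hat v)$ for every $j>i$. Thus $\lambda_j=0$, and $b_j=0$ because $x_j\le0$.

**Part 4.** Here $b_i=0$, so $\lambda_i>0$. Therefore $Q\ge p_i(\hat v)-A^2/4\ge B(i-1)-n$. ∎

## E Proof of Lemma 3

**Construction.** Fix a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that is $0$ on $[-1/8,1/8]$ and $\pi/2$ outside $(-1/4,1/4)$. Put

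$$\delta=\frac1{6\|\vartheta'\|_\infty},\qquad C_*=\frac5\delta\ge64,\qquad B_j=(C_*n)^{j-1}.$$

For $m=1,\dots,n$, define

$$g_m(q)=\cos\vartheta(q-m+1),\qquad I(q)=\int_0^q\prod_{m=1}^n\sin\vartheta(t-m+1)\,dt.$$

The $g_m$ have disjoint supports, and

$$(I')^2+\sum_mg_m^2=1,\qquad |g_m'|\le I'/(6\delta).\tag{5}$$

We construct functions $P_j$, each with an associated function called its *head*. Let $P_1=Q_1$, and let it be its own head. The variables of $P_{j+1}$ are, in order,

$$x^{(1)},x_1,\;x^{(2)},x_2,\;\dots,\;x^{(n)},x_n.$$

Each $x^{(m)}$ is an argument of $P_j$, and each $x_m$ is a scalar. Write $B=B_{j+1}$. The head of $P_{j+1}$ is $q=Q_B(x_1,\dots,x_n)/B$. Let $q_m$ be the head of $P_j$ at $x^{(m)}$, and set

$$P_{j+1}=B\,I(q)+\sum_{m=1}^ng_m(q)\Big[P_j(x^{(m)})+\delta B\,\kappa(q_m/n)(q-m+2)\Big].\tag{6}$$

Inductively, $0\le P_j\le5nB_j=\delta B_{j+1}$, and the bracket lies in $[0,3\delta B]$ on the support of $g_m$. Hence $P=P_J$ has the required range and at least $n^J$ variables.

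**First derivatives.** The function $P_j$ has the form $\Phi_j((Q^a)_a)$, where $\Phi_j$ is smooth and the $Q^a$ are chains from Lemma 2 on disjoint sets of coordinates.

Let $\omega=\nabla\Phi_{j+1}$, and let $\omega_0$ be its entry for the top chain $Bq$. If every $g_m(q)$ vanishes, then $\omega_0=1$ and all other entries vanish. Otherwise let $m$ be the unique index with $g_m(q)>0$. From (5) and (6),

$$\tfrac12I'\le\omega_0-\delta g_m\kappa(q_m/n)\le\tfrac32I'.\tag{7}$$

The remaining entries vanish outside copy $m$. On that copy they equal

$$g_m\big[\omega^{(m)}+5\kappa'(q_m/n)(q-m+2)\,e\big],\tag{8}$$

where $\omega^{(m)}$ is the gradient of $\Phi_j$ for the copy, and $e$ is the unit vector of its top chain. In particular, all entries are nonnegative.

*Upper bound.* If $q_m\le2n$, then

$$\|\omega\|^2\le\tfrac94(I')^2+g_m^2\|\omega^{(m)}\|^2\le\max\{\tfrac94,\|\omega^{(m)}\|^2\}.$$

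If $q_m>2n$, then $\omega^{(m)}=e$, and (7) and (8) bound $\|\omega\|$ by an absolute constant. Thus $\|\omega\|\le C$ at every depth.

*Lower bound.* Call a copy of $Q_B$ *unfinished* if its value is at most $3nB$. Let $\bar\omega$ be the restriction of $\omega$ to unfinished chains. We claim that $\|\bar\omega\|\ge\delta$ whenever the head is at most $3n$.

This is immediate at depth one and when all $g_m$ vanish. If $q_m\le3n$, induction gives

$$\|\bar\omega\|^2\ge\tfrac14(I')^2+\delta^2g_m^2\ge\delta^2.$$

If $q_m>3n$, then (7) gives $\omega_0\ge\delta(I'+g_m)\ge\delta$. This proves the claim.

**Second derivatives.** Differentiate (6) twice with respect to the chain values. One term is $g_m\nabla^2\Phi_j$. Every other term has norm $O(1/B)$, because the bracket is $O(B)$, its gradient is $O(1)$, and $nB_j=B/C_*$. Therefore

$$\|\nabla^2\Phi_J\|\le C\sum_{j\ge2}B_j^{-1}\le C/n.$$

**Parts 1 and 2.** We have $\nabla P=\sum_a\omega_a\nabla Q^a$, with disjoint supports. The gradient and coordinate bounds follow from Lemma 2(1). The Jacobian of $x\mapsto(Q^a)_a$ has norm at most $CA$, so $\nabla P$ has Lipschitz constant at most $C+CA^2/n\le C$.

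If the last coordinate is nonpositive, Lemma 2(3) shows that the head is at most $n$. Part 2 now follows from $\|\bar\omega\|\ge\delta$ and Lemma 2(2).

**Part 3.** We use induction, starting from Lemma 2(3). Suppose the distinguished coordinate belongs to $(x^{(m)},x_m)$. Then $x_m<3/4$, and $x_k\le0$ for $k>m$. Lemma 2(3) gives

$$q\le m-1+1/B,\qquad \partial_kQ_B=0\quad(k>m).$$

Hence $g_k(q)=0$ for $k>m$, and all partial derivatives after $x_m$ vanish. This settles the case where the distinguished coordinate is $x_m$.

Suppose instead that it lies in $x^{(m)}$. The last coordinate of $x^{(m)}$ is below $3/4$, so $q_m\le n$ and $\kappa(q_m/n)$ vanishes nearby. The later partial derivatives within $x^{(m)}$ vanish by induction.

Finally, the derivative in $x_m$ is $\omega_0\,\partial_mQ_B$. If $\partial_mQ_B>0$, Lemma 2(4) gives $|q-m+1|\le n/B\le1/8$. Then $I'(q)=0$, so $\omega_0=0$ by (7). ∎

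## F Proof of Lemma 4

**Part 1.** Put

$$e_i=z_i/R_i,\qquad X_i=\nabla_{z_i}x_i=u_i-e_i/2,\qquad b=\psi^+/\max(1,\|\psi^+\|).$$

Then $1/3\le\|X_i\|\le2$. With $a_i=\sigma'(\langle u_i,z_i\rangle-R_i/4)\in[0,1]$, differentiation gives

$$-\nabla_{z_i}f=(\partial_iP)X_i+b_i\big[a_iX_i-(1-a_i)e_i/4\big].\tag{9}$$

Thus $\|\nabla f\|\le CA$.

The vectors $\nabla P(x)$ and $b$ are $C$-Lipschitz in $z$. The bracket in (9) is bounded and $C$-Lipschitz in $z_i$, and $b_i\le1$. Finally, $\partial_iP\le CR_i$, while the derivative of $X_i$ has norm at most $1/(2R_i)$. The product rule now bounds the derivative of $\nabla f$ by an absolute constant almost everywhere. Since $\nabla f$ is locally Lipschitz, it is $L_0$-Lipschitz.

The gap bound follows from $f(0)\le0$ and $f\ge-(C_*n)^J$.

If $b_i>0$, then $R_i>16$. If also $a_i<1$, then $\langle u_i,e_i\rangle<5/16$, and so

$$\langle-e_i/4,X_i\rangle\ge\tfrac14\big(\tfrac{255}{512}-\tfrac5{16}\big)>\tfrac1{25}.$$

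Taking the inner product of (9) with $X_i$ therefore gives

$$\|\nabla_{z_i}f\|\ge(\partial_iP+b_i)/50.\tag{10}$$

Suppose link $N$ is not aligned, so that $x_N<0$. If all $x_i\ge-40$, combine (10) with Lemma 3(2). If some $x_i<-40$, then $R_i>20$ and

$$\psi_i\ge\min(R_i/4,-x_i)-4\ge1.$$

In that case $\|b\|=1$, and (10) applies again. Hence $\|\nabla f\|\ge c_1$.

It remains to bound the noise. If four of the $H_i$ were positive, the tail starting at the first of them would contain three coordinates above $2/5$. Its norm would exceed $3/5$, a contradiction. Each $H_i$ is continuously differentiable, nonnegative and $C$-Lipschitz, so its gradient is zero wherever it vanishes. Since $\chi_i$ is supported on $R_i\le300$, we obtain $\|\nabla f_\zeta-\nabla f\|\le C\|\zeta\|$.

**Part 2.** For $j\ge i$ we have $x_j\le-R_j/4<0$. The value and gradient of $\psi_j$ do not involve $u_j$. All the $H_k$ and their gradients are determined by $z,u_1,\dots,u_{i-1}$.

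By Lemma 3(3), $P$ depends only on $x_1,\dots,x_i$ on the open convex set where $x_j<0$ for all $j\ge i$. Hence $\mathcal I$ determines $\alpha$, the value $f(z)$, and all of $\nabla f(z)$ except the term $-\alpha u_i$ in link $i$. Lemma 3(1) gives $\alpha\le C_1$. The claim about the loss follows, and so does the claim about the gradient when $\alpha=0$.

Suppose $\alpha>0$. Then $x_i>-41$, so $R_i<164$. If $i>1$, Lemma 3(3) also forces $x_{i-1}\ge3/4$, so link $i-1$ is aligned. Near $z$ we then have $H_i=\chi_i=1$, and every other $H_k$ is zero. The noise therefore adds exactly $\zeta$ to the gradient in link $i$. The loss is

$$f(z)+\langle\zeta-\alpha u_i,z_i\rangle+\alpha\langle u_i,z_i\rangle.$$

Both are functions of $(\mathcal I,\zeta-\alpha u_i)$. ∎

## G Proof of Theorem 2

Place $z$ in the first module and let the loss ignore the other modules. The gradient from iteration $t$ can then first influence $w^{t+K}$.

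Fix $n$, $J$ and $\nu\ge A$. Draw the $u_i$ independently from $\mathcal N(0,I_d/d)$. For each sample, draw $\zeta\sim\mathcal N(0,\nu^2I_d/d)$ and replace it by zero if its norm exceeds $2\nu$. By symmetry, $\mathbb Ef_\zeta=f$. Set

$$k=\Big\lfloor\frac{\nu^2}{25C_1^2}\Big\rfloor,\qquad W=\max(K,k+1),$$

and fix $T<NW$. Below, $o(1)$ refers to $d\to\infty$ with these parameters fixed, uniformly over methods. No sample is truncated with probability $1-o(1)$, so we may analyze untruncated Gaussian samples.

**Step 1: one hidden vector.** Let $u\sim\mathcal N(0,I_d/d)$. An observer receives $Y_l=C_1u+\zeta_l$ for $l=1,\dots,k$, with independent Gaussian noises as above. It then chooses $v^0,\dots,v^T$ adaptively and learns each $\langle u,v^t\rangle$. We claim that

$$\mathbb P\big(\langle u,v^t\rangle>\|v^t\|/4\text{ for some }t\big)=o(1).\tag{11}$$

The posterior mean $\mu$ given the $Y_l$ is a centered isotropic Gaussian with

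$$\mathbb E\|\mu\|^2=\frac{kC_1^2}{\nu^2+kC_1^2}\le\frac1{25}.$$

Hence $\|\mu\|\le0.22$ with probability $1-o(1)$.

The residual $u-\mu$ is independent of the $Y_l$ and isotropic Gaussian, with coordinate variance at most $1/d$. Apply Gram–Schmidt to the queries. Conditionally on the earlier answers, each new coordinate of $u-\mu$ is centered with variance at most $1/d$. The projection of $u-\mu$ onto the span of the queries therefore has expected squared norm at most $(T+1)/d$. This proves (11).

**Step 2: time per link.** Let $\tau_i$ be the first $t\le T$ at which some link $j\ge i$ is aligned at $w^t$, or $\infty$ if there is none. Put $\tau_0=0$. We show that

$$\mathbb P(\tau_i\le T,\ \tau_i<\tau_{i-1}+W)=o(1).\tag{12}$$

Consider an auxiliary run with the same randomness and with $u_{i+1},\dots,u_N$ replaced by zero. By Lemma 4(2), the two runs make the same queries through time $\tau_i$. The auxiliary queries are independent of the true $u_j$ for $j>i$. By Chebyshev's inequality, they align any of those links with probability at most $16N(T+1)/d$.

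It therefore suffices to prove (12) for the auxiliary run. An observer as in Step 1, with $u=u_i$ and knowledge of $u_1,\dots,u_{i-1}$, can simulate this run up to $\tau_i$ on the event in (12). It obtains $\mathcal I$ from one inner product per query. There are two cases.

- *Case $W=k+1$.* Before time $\tau_i$, we have $\alpha>0$ only at times $t\ge\tau_{i-1}$, and hence at most $k$ times. At each such time the observer takes an unused $Y_l$ and a fresh Gaussian noise $\zeta'$, and forms
$$-\frac\alpha{C_1}Y_l+\sqrt{1-\alpha^2/C_1^2}\;\zeta'.$$
Given $u_i$ and the simulated past, this has the law of $\zeta-\alpha u_i$. When $\alpha=0$, the observer draws $\zeta$ itself. Lemma 4(2) supplies the replies.
- *Case $W=K$.* The observer draws every $\zeta$ itself and computes the losses by Lemma 4(2). Every gradient delivered before $w^{\tau_i}$ is chosen comes from a time $t\le\tau_i-K<\tau_{i-1}$. At such a time $\alpha=0$, so the observer can compute that gradient too.

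In both cases, aligning link $i$ produces the event in (11). This proves (12).

Since $T<NW$, a union bound shows that link $N$ is unaligned at the output with probability $1-o(1)$. Also, all $\|u_i\|$ lie in $[5/6,3/2]$ with probability $1-o(1)$. For large $d$, every method therefore has a fixed instance satisfying Lemma 4(1) on which $\|\nabla f(w^T)\|\ge c_1$ with probability greater than $1/3$.

**Step 3: scaling.** Replace $f_\zeta(z)$ by

$$\frac{4L_0}{c_1^2}\,f_\zeta\Big(\frac{c_1z}{2L_0}\Big).$$

The mean is now $1$-smooth, and the lower bound $c_1$ on its gradient becomes $2$. Choose

$$\nu=\frac{c_1G}{2C_2},\qquad D'=\frac{c_1^2D}{4L_0},\qquad J=\Big\lceil\frac{\log_2D'}{\nu^2}\Big\rceil,\qquad n=\Big\lfloor\frac{(D')^{1/J}}{C_*}\Big\rfloor.$$

We have

$$\min\{D',2^{\nu^2/2}\}\le(D')^{1/J}\le2^{\nu^2}.$$

Thus $n\ge16$ once $G,D\ge C_0$, and $A^2=\log_2(64n)\le\nu^2$. By Lemma 4(1), the scaled stochastic gradients have norm at most $G$ and the gap is at most $D$. Finally,

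$$T^*\ge NW\ge\frac{D'}{(2C_*)^J}\,\max\Big\{K,\frac{\nu^2}{25C_1^2}\Big\}\ge c\,(K+G^2)\,D^{\,1-C/G^2}.\qquad∎$$
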